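# Stable and Polynomial-Time Compressive Sensing from Random Round Trips on Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probe vehicles leave a depot, follow a Markov chain on a strongly connected digraph with $n$ edges, and report their route and total delay when they return. Such data determine the edge delays at best up to a vertex potential. In this sense we prove two recovery theorems for $k$-sparse delays, with no assumption on degrees, reversibility or mixing time. First, let $\Lambda_k$ be the largest ratio of the size of a non-separating set of at most $k$ edges to the probability that a trip meets it. Any method needs $\Omega(\Lambda_k)$ trips. We show that $O(\Lambda_k\log^5(n\Lambda_k))$ trips already give an $\ell_1$ restricted isometry, and hence stable recovery. Second, we give a polynomial-time decoder that tolerates bounded noise and uses $\tilde O(k^4g^2/h)$ timed trips. Here $h$ is the smallest probability that a trip uses an edge, and $g$ is the largest mean number of uses of an edge by a trip that uses it. The decoder also needs untimed routes, which it can simulate if the turning probabilities are known. Ordinary $\ell_1$ minimization can require $\Omega(n)$ trips even when $k$, $g$ and $h$ are constants.

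## I. INTRODUCTION

Network tomography infers the delays of links from the total delays of end-to-end routes. In a road network each measurement is a trip by a probe vehicle, so measurements are expensive. Usually only a few roads are congested. After free-flow times are subtracted the delay vector is then sparse, and compressive sensing suggests that few trips should suffice.

The operator often cannot choose the routes, and the standard model takes them to be random walks. For undirected graphs, Cheraghchi et al. [2] and Xu, Mallada and Tang [3] proved guarantees of this kind. Their bounds grow with the mixing time, and they require a minimum degree that grows with the sparsity $k$.

Qi, Wang, Wang and Xu [1] pointed out that road networks are directed and have low degree. They asked how many random walks suffice in that setting, and how to recover the delays efficiently when the data are not exactly sparse. Three difficulties arise. Some sparse vectors are invisible to almost all walks, so the measurement bound stated in [1] needs correction (Section II). Road networks mix slowly, which makes mixing-time bounds vacuous. Finally, $\ell_1$ minimization can fail completely (Section IV-A).

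We answer both questions for round trips generated by an arbitrary Markov routing, with recovery understood up to a potential.

- **Stability (Theorem 2).** Counting equations gives a lower bound $\Lambda_k$ on the number of trips. A polylogarithmic factor more makes the measurement matrix an $\ell_1$ restricted isometry for the mean trip-time norm. This determines the cost of stable recovery, up to that factor, for every digraph and routing.
- **Efficiency (Theorem 3).** Given access to untimed routes, a polynomial-time algorithm recovers every $k$-sparse vector from $\tilde O(k^4g^2/h)$ timed trips. Its error is a constant multiple of the largest measurement error. We have $g=1$ when trips never repeat an edge, and $g,1/h=O(\log n)$ on city grids.

To our knowledge, no earlier work gives either guarantee for random walks on general digraphs. We also show that mere identification costs only one logarithm above $\Lambda_k$ (Theorem 1). The efficient bound exceeds the lower bound by a factor of at most $\tilde O(k^4g^2)$, and we do not close this gap.

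The first theorem rests on the fact that a delay vector that is rarely noticed is equivalent to a very sparse one. The second rests on a decoder that does not look for the support. It uses closed chains of route segments to find a low-dimensional subspace near the unknown vector, and runs $\ell_1$ minimization modulo that subspace.

Section II gives the model. Section III bounds the number of trips, and Section IV presents the decoder. Section V evaluates the bounds on model road networks. Sections VI and VII discuss related work and open questions. The propositions are proved in Section VIII.

## II. PROBLEM FORMULATION

Let $G=(V,E)$ be a strongly connected digraph with $n\ge2$ edges and a *depot* $\rho\in V$. Loops and parallel edges are allowed. A *routing* gives each edge a positive probability, with sum one over the edges leaving each vertex. Such models are standard for route choice [4].

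A *trip* $(e_1,e_2,\dots)$ starts at $\rho$, follows the routing, and ends on its first return to $\rho$. Trips between several monitors, and source-to-sink paths in an acyclic network, are covered by merging all terminals into $\rho$.

Let $N_e$ be the number of times the trip uses $e$. For $x\in\mathbb R^E$, its delay is $Z(x)=\sum_eN_ex_e$. The rows of the $m\times n$ matrix $M$ are the count vectors of $m$ independent trips. We observe $M$ and
$$y=Mx+\xi, \tag{1}$$
where $x$ has at most $k$ nonzero entries. The term $\xi$ accounts for noise and for small delays on the other roads.

**Potentials.** For $\varphi:V\to\mathbb R$, put $(\nabla\varphi)_e=\varphi(\mathrm{head}\,e)-\varphi(\mathrm{tail}\,e)$. Write $x\equiv z$ if $x-z=\nabla\varphi$ for some $\varphi$. Since $Z(\nabla\varphi)=0$, only the class of $x$ can be recovered, as is well known [5]. The class determines the difference in delay between any two routes with the same ends, and so determines all fastest routes. The classes form a space of dimension $\beta=n-|V|+1$. We assume $1\le k\le\beta$.

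Letting walks start and stop anywhere does not remove this ambiguity. If a loop-free vertex $v$ is not an end of any walk, a unit delay on all edges entering $v$ gives the same data as a unit delay on all edges leaving $v$. Moreover, no walk uses exactly one edge at $v$. So in a loop-free digraph, once $K+1$ reaches the maximum total degree, the $K$-disjunctness of [1] requires $m\ge|V|/2$. This contradicts [1, Theorem 2] on bounded-degree expanders. Corollary 1 below gives a corrected statement.

**Parameters.** Call $T\subseteq E$ *non-separating* if $G-T$ is connected when directions are ignored. Equivalently, no nonzero $\nabla\varphi$ is supported on $T$, so the unit vectors of $T$ have linearly independent classes. Passing to a basis gives the following fact.

> (F) Every vector is equivalent to one supported on a non-separating subset of its support.

Let $h(T)$ be the probability that a trip meets $T$. Define
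$$\Lambda_k=\max_{\substack{T\text{ non-separating}\\ 1\le|T|\le k}}\frac{|T|}{h(T)},\qquad h=\min_e h(\{e\}),\qquad g=\max_e\mathbb E[N_e\mid N_e\ge1].$$
Single edges are non-separating, so $\max(k,1/h)\le\Lambda_k\le k/h$. Splitting a set in two gives $\Lambda_{2k}\le2\Lambda_k$.

We measure errors by the mean trip-time norm $\|x\|_*=\mathbb E|Z(x)|$. The letter $C$ denotes absolute constants, and $\varepsilon,\delta\in(0,1/2]$. When a vector $a$ is under discussion, $A_t=a_{e_1}+\dots+a_{e_t}$ denotes its partial sums along a trip, frozen when the trip ends.

## III. HOW MANY TRIPS ARE NEEDED

### A. The Null Space of the Measurement Matrix

We begin with two lemmas. The first is Lévy's maximal inequality with conditional medians [7]. For a Markov chain, those medians form a potential.

**Lemma 1.** *For every $w\in\mathbb R^E$ there is $a\equiv w$ such that, for all $\eta\ge0$,*
$$\Pr[\max_t|A_t|>\eta]\le2\Pr[|Z(w)|>\eta].$$

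*Proof.* Let $\varphi(v)$ be a median of the $w$-delay of the walk from $v$ to $\rho$, with $\varphi(\rho)=0$. Put $a=w+\nabla\varphi$. Given the first $t\ge1$ edges, zero is a median of $Z(w)-A_t$. Stop at the first $t$ with $|A_t|>\eta$. With conditional probability at least $1/2$, the remainder $Z(w)-A_t$ is zero or has the sign of $A_t$. In that case $|Z(w)|>\eta$. ∎

Taking $\eta=0$ gives
$$h(\operatorname{supp}a)\le2\Pr[Z(w)\ne0]. \tag{2}$$
In particular, $\Pr[Z(w)\neq0]\ge h/2$ whenever $w\not\equiv0$, and $\|\cdot\|_*$ is a norm on classes.

**Lemma 2.** *Let $\mathcal A$ be a subset of a $d$-dimensional subspace $F\subseteq\mathbb R^E$. Suppose $\Pr[Z(w)\neq0]\ge q>0$ for all $w\in\mathcal A$, and $mq\ge2d$. Then $\ker M$ meets $\mathcal A$ with probability at most $\exp(-mq/8)$.*

*Proof.* Let $F_i\subseteq F$ be the subspace annihilated by the first $i$ rows. Call row $i$ a success if $F_{i-1}$ misses $\mathcal A$ or $\dim F_i<\dim F_{i-1}$. Each row is a success with conditional probability at least $q$. If $F_m$ meets $\mathcal A$, there were fewer than $d\le mq/2$ successes. Chernoff's bound finishes the proof. ∎

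Say that $M$ *identifies* if $Mx=Mz$ implies $x\equiv z$ for all $k$-sparse $x,z$.

**Theorem 1.** *The probability that $M$ identifies is at most $m/\Lambda_k$. It is at least $1-\delta$ if $m\ge32\Lambda_k\ln(2n/\delta)$.*

*Proof.* Let $T$ attain $\Lambda_k$. If fewer than $|T|$ trips meet $T$, then $\ker M$ contains a nonzero vector supported on $T$, and that vector is not equivalent to $0$. By Markov's inequality, at least $|T|$ trips meet $T$ with probability at most $mh(T)/|T|=m/\Lambda_k$.

For the second claim, let $|S|=s$ with $1\le s\le2k$. Let $\mathcal A_S$ consist of the vectors supported on $S$ that have no equivalent with fewer than $s$ nonzero entries. If $M$ does not identify, $\ker M$ meets some $\mathcal A_S$.

Take $w\in\mathcal A_S$ and the vector $a$ of Lemma 1. By (F), $\operatorname{supp}a$ contains a non-separating set of $s$ edges. So (2) gives $\Pr[Z(w)\ne0]\ge s/(2\Lambda_{2k})\ge s/(4\Lambda_k)$. By Lemma 2, the failure probability is at most $\sum_{s\ge1}\binom ns(\delta/2n)^s\le\delta$. ∎

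The logarithm is needed in general. For $n$ equally likely loops at $\rho$, we have $\Lambda_k=n$, and every loop must be seen.

The same lemmas apply to walks with free ends, as in [1]. Let $t\ge2$ be at least the expected number of steps needed to traverse any given edge from any given vertex. In a general digraph $t$ may be exponential in $n$.

**Corollary 1.** *Let the rows of $M$ come from independent walks that start from any fixed distribution and stop before each step with probability $1/t$. If $m\ge64(2k\ln(\mathrm en/k)+\ln(1/\delta))$, then $M$ identifies with probability at least $1-\delta$.*

*Proof.* Add a new depot, with zero-delay edges for starting and stopping. By Jensen's inequality, each old edge is met with probability at least $(1-1/t)^t\ge1/4$. If $w\not\equiv0$ in $G$, every equivalent of $w$ in the new digraph is nonzero on an old edge. Hence $\Pr[Z(w)\ne0]\ge1/8$ by (2). Apply Lemma 2 to each of the at most $(\mathrm en/k)^{2k}$ supports of size $\min(2k,n)$. ∎

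### B. When Is Recovery Stable?

Identification says nothing about noise. Our first main theorem shows that stability costs only further logarithms.

**Theorem 2.** *Let $\Lambda=\Lambda_k$ and $L=\ln(n\Lambda/(\varepsilon\delta))$. If $m\ge C\varepsilon^{-2}\Lambda L^5$, then with probability at least $1-\delta$, every $k$-sparse $x$ satisfies*
$$(1-\varepsilon)\|x\|_*\le\frac1m\|Mx\|_1\le(1+\varepsilon)\|x\|_*.$$

Apply the theorem with sparsity $\min(2k,\beta)$ and $\varepsilon=1/2$. It follows that in (1), any $k$-sparse $\hat x$ minimizing $\|y-M\hat x\|_1$ satisfies $\|\hat x-x\|_*\le4\|\xi\|_1/m$.

The difficulty is that $Z(x)$ may take large values on rare trips, so a direct union bound over supports loses a factor of $k$. The next lemma shows that larger values come from sparser vectors. It is a version of Gundy's martingale decomposition [8] in which both parts remain delay vectors.

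**Lemma 3.** *Let $\|x\|_*\le1$ and $\eta>2\Lambda/k$. Then $x\equiv u+w$, where*

1. *$u$ has at most $2\Lambda/\eta$ nonzero entries, and $\Pr[Z(u)\ne0]\le2/\eta$;*
2. *$\Pr[|Z(w)|>12\eta j]\le2^{-j}$ for all integers $j\ge1$.*

We need two tools. The first is Burkholder's inequality [9]: if $Q$ is the transform of a martingale $f$ by a predictable sequence in $[-1,1]$, then $\Pr[\sup_t|Q_t|\ge\lambda]\le2\sup_t\mathbb E|f_t|/\lambda$. The second is proved in Section VIII-A.

**Proposition 1.** *Suppose $\|a\|_\infty\le\alpha$. Suppose also that for the walk from any $v\ne\rho$ to $\rho$, the partial sums of $a$ leave $[-\alpha',\alpha']$ with probability at most $1/2$. Then $\Pr[\max_t|A_t|>j(\alpha+\alpha')]\le2^{-j}$ for all integers $j\ge1$.*

*Proof of Lemma 3.* Let $\varphi(v)$ be the mean $x$-delay from $v$ to $\rho$, with $\varphi(\rho)=0$. Put $a=x+\nabla\varphi$. Then $A_t=\mathbb E[Z(x)\mid e_1,\dots,e_t]$ for $t\ge1$.

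Let $U(v)$ be the mean absolute $a$-delay from $v$ to $\rho$, with $U(\rho)=0$. Call $v$ *wild* if $U(v)>\eta$, and *tame* otherwise. Let $B$ be the set of edges that have a wild tail or satisfy $|a_e|>8\eta$. Let $u^\circ$ and $w$ be the restrictions of $a$ to $B$ and to $E\setminus B$.

*Part 1.* The martingale $Y_t=\mathbb E[|Z(x)|\mid e_1,\dots,e_t]$ has mean at most one. For $t\ge1$ it satisfies $|A_t|\le Y_t$ and $U(\mathrm{head}\,e_t)\le2Y_t$. A trip that meets $B$ therefore has $\sup_tY_t>\eta/2$. Doob's inequality gives $h(B)\le2/\eta<k/\Lambda$.

By (F), $u^\circ$ is equivalent to a vector $u$ supported on a non-separating set $T\subseteq B$. If $|T|\ge k$, a $k$-subset of $T$ would give $h(B)\ge k/\Lambda$. So $|T|<k$, and hence $|T|\le\Lambda h(T)\le2\Lambda/\eta$.

*Part 2.* Start a walk at a tame vertex $v\ne\rho$. The partial sums of $a$ form a martingale whose $L^1$ norm is at most $U(v)\le\eta$. Let $Q$ be the transform that keeps only the steps with tame tails. By Burkholder's inequality, $\sup|Q_t|\le4\eta$ with probability at least $1/2$. On this event no step of $Q$ exceeds $8\eta$, so $Q$ equals the partial sums of $w$.

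From a wild vertex, $w$ vanishes until the walk reaches a tame one, so the same bound holds. Now apply Proposition 1 to $w$ with $\alpha=8\eta$ and $\alpha'=4\eta$. ∎

*Proof of Theorem 2.* Put $J=\lfloor\log_2k\rfloor+1$, $s_j=k2^{-j}$ and $\eta_j=2\Lambda/s_j$ for $0\le j\le J$. Then $J\le CL$ and $\eta_j\le4\Lambda\le\exp(L)$.

*Step 1: a chain of approximations.* It suffices to treat $k$-sparse $x$ with $\|x\|_*=1$. Set $u_0=x$ and $w_0=0$. For $1\le j\le J$, take $x\equiv u_j+w_j$ from Lemma 3 with $\eta=\eta_j$. Then $u_j$ is $s_j$-sparse, and $u_J=0$.

We have $Z(w_j)=Z(x)$ outside an event of probability at most $2/\eta_j$. Splitting at the level $C\eta_jL$ and using the exponential tail gives
$$\|w_j\|_*\le1+\frac2{\eta_j}C\eta_jL+C\eta_j\exp(-L)\le CL.$$
Hence $\|u_j\|_*\le CL$.

The variable $D=Z(u_j-u_{j+1})=Z(w_{j+1})-Z(w_j)$ satisfies $\mathbb E|D|\le CL$ and $\Pr[|D|>t]\le4\exp(-t/(C\eta_j))$. Splitting at the same level gives, for integers $r\ge2$,
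$$\mathbb E|D|^r\le CL(C\eta_jL)^{r-1}+r!(C\eta_j)^r\exp(-L)\le r!\,CL\,(C\eta_jL)^{r-1}. \tag{3}$$

*Step 2: concentration at each level.* For $j<J$, let $\mathcal P_j$ be the set of pairs $(u_j,u_{j+1})$ that arise as $x$ varies. For a pair $(u,u')$, put
$$\Delta(u,u')=\Big(\tfrac1m\|Mu\|_1-\|u\|_*\Big)-\Big(\tfrac1m\|Mu'\|_1-\|u'\|_*\Big).$$
This is the centered average of $m$ independent copies of $|Z(u)|-|Z(u')|$, which is bounded in absolute value by $|D|$. By (3) and the moment form of Bernstein's inequality [10, Theorem 2.10], a fixed pair in $\mathcal P_j$ satisfies
$$|\Delta(u,u')|\le C\Big(\sqrt{\eta_jL^2t/m}+\eta_jLt/m\Big)$$
with probability at least $1-2\exp(-t)$.

Let $\gamma=\varepsilon\delta/(12nJ)$. There are at most $(n+1)^{2s_j}$ choices of the two supports. For each choice, the pairs lie in a ball of radius $CL$ in a normed space of dimension at most $2s_j$. So $\mathcal P_j$ contains a $\gamma$-net, for $\|\cdot\|_*$ in both coordinates, of size at most $\exp(Cs_jL)$.

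Take $t=C's_jL$ with $C'$ large, and recall that $\eta_js_j=2\Lambda$. With probability at least $1-\delta/2$, all points of all the nets satisfy
$$|\Delta|\le C\Big(\sqrt{\Lambda L^3/m}+\Lambda L^2/m\Big)\le\frac{\varepsilon}{2J}.$$

*Step 3: from the nets to all pairs.* The space of classes has an Auerbach basis $b_1,\dots,b_\beta$. That is, $\|b_i\|_*=1$, and every $w$ is equivalent to some $\sum c_ib_i$ with $|c_i|\le\|w\|_*$. By Markov's inequality, $\sum_i\|Mb_i\|_1/m\le2n/\delta$ with probability at least $1-\delta/2$. Then $\|Mw\|_1/m\le(2n/\delta)\|w\|_*$ for every $w$.

Moving to a net point therefore changes $\Delta$ by at most $6\gamma n/\delta=\varepsilon/(2J)$. So $|\Delta|\le\varepsilon/J$ on every $\mathcal P_j$. The sum $\sum_{j<J}\Delta(u_j,u_{j+1})$ telescopes to $\|Mx\|_1/m-1$, which proves the theorem. ∎

## IV. RECOVERING THE DELAYS IN POLYNOMIAL TIME

### A. Why $\ell_1$ Minimization Is Not Enough

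Consider a two-lane ring road: a directed cycle of length $\ell$ with every edge doubled and lanes chosen by fair coins. Here $n=2\ell$, $\beta=\ell+1$, $h=1/2$ and $g=1$. Let $x$ equal one on both lanes of the first block and zero elsewhere.

Every vector equivalent to $x$ has entry sum $2$, and so has $\ell_1$ norm at least $2$. One such vector is the constant vector $\bar x=1/\ell$. If $m\le\ell$, then $\ker M$ contains some $w\not\equiv0$, and we may choose its sign so that $\sum_ew_e\le0$. For small $t>0$, the vector $\bar x+tw$ is positive, fits the data, and has $\ell_1$ norm at most $2$.

So for every $m\le n/2$, $\ell_1$ minimization has a minimizer that is not equivalent to $x$. This holds with or without a nonnegativity constraint.

### B. The Recovery Guarantee

The decoder is given $k$, $\delta$, the values of $h$ and $g$, a noise bound $\sigma>0$, and an integer $b\ge1$ with $\|x\|_\infty\le2^b\sigma$. A rational lower bound for $h$ and upper bound for $g$ may be used in their place.

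The decoder may also draw *reference trips*. These are independent routes whose delays are not observed. They can be simulated from the routing or taken from past records.

**Theorem 3.** *Let $L=\ln(ngb/(h\delta))$ and $m=\lceil Ck^4g^2L^6/h\rceil$. Let $x$ be $k$-sparse with $\|x\|_\infty\le2^b\sigma$, and let $\|y-Mx\|_\infty\le\sigma$. Both $x$ and $y$ may depend on $M$, but not on the reference trips. With probability at least $1-\delta$, Algorithm 2 returns $z$ with*
$$\min_\varphi\|z-x+\nabla\varphi\|_\infty\le16\sigma\qquad\text{and}\qquad\|z-x\|_*\le64\sigma.$$
*Its running time is polynomial in $n$, $g$, $1/h$, $b$, $\log(1/\delta)$ and the length of the input.*

The output need not itself be sparse. For integer $x$ and noiseless data, take $\sigma=1/(40n)$. Rounding the signed sums of $z$ around the fundamental cycles of a spanning tree then gives the class of $x$ exactly.

The algorithm uses the following notions, relative to a batch of reference trips.

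- A *segment* is a contiguous part of a reference trip.
- A *chain* is a sequence of segments joined end to end, each traversed forward or backward. The delay $w(P)$ of a chain $P$ counts backward segments negatively.
- A *polygon* is a closed chain of at most $6k$ segments. Its delay depends only on the class of $w$.
- Deleting the edges of a set $T$ cuts the reference trips into *passages*, which may be empty. The subspace $X_T$ consists of all $w$ for which any two passages with the same start and the same end have equal delay.
- The batch is *complete* if every $w$ with zero delay on all its trips satisfies $w\equiv0$.

A complete batch uses every edge. For $w\in X_T$, the delay of each reference trip is determined by the entries of $w$ on $T$ and at most $(|T|+1)^2$ passage delays. So for a complete batch,
$$\dim(X_T\text{ modulo potentials})\le|T|+(|T|+1)^2. \tag{4}$$

Table I lists the parameters.

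**TABLE I. PARAMETERS OF THE DECODER**

| Symbol | Value | Role |
|---|---|---|
| $I$ | $\lceil b+\log_2(kg/h)\rceil+1$ | bound on the number of rounds |
| $R$ | $\lceil16(n+\ln(8I/\delta))/h\rceil$ | trips in a batch |
| $K$ | $Rn\lceil g\ln(8nRI/\delta)\rceil$ | cap on the total length of a batch |
| $\lambda$ | $\lceil\log_2(8RI/\delta)\rceil=O(L)$ | tail parameter |
| $\tau$ | $\lceil24k^2\ln K\rceil+1=O(k^2L)$ | bound on the size of $T$ |

### C. The Decoding Algorithm

Each round halves the error in two steps. It first finds a small set $T$ that meets every polygon on which the current estimate has large delay. It then refits the data, leaving $X_T$ unpenalized. The first step uses the reweighting method of Clarkson and of Brönnimann and Goodrich [11].

**Algorithm 1** Blocking set

*Input:* a batch, an estimate $z$, a threshold $\theta$.

1. Give every edge weight one. Call a segment *light* if its distinct edges carry at most a fraction $1/(12k^2)$ of the current total weight, and *heavy* otherwise.
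2. While some polygon $P$ made of light segments has $|z(P)|>\theta$, double the weight of each edge that appears in $P$.
3. Start from $T=\emptyset$. While some heavy segment misses $T$, add to $T$ an edge that lies in the largest number of such segments.
4. Return $T$.

**Algorithm 2** Delay recovery

1. Set $z=0$ and $\eta=8kg2^b\sigma/h$.
2. While $\eta\ge8\sigma$:
   - Draw a new batch of $R$ reference trips. Abort if their total length exceeds $K$.
   - Run Algorithm 1 with $\theta=48k\lambda\eta$ to obtain $T$. Abort if it makes more than $6k\ln n$ doubling steps.
   - Minimize $\|u\|_1$ over $u\in\mathbb R^E$ and $w\in X_T$, subject to $\|y-M(u+w)\|_\infty\le\sigma$.
   - Set $z=u+w$ and replace $\eta$ by $\eta/2$.
3. Return $z$.

### D. Analysis of the Algorithm

Call a vector $w$ *$\eta$-small* if $\Pr[|Z(w)|>\eta]\le h/8$. We will show that $z-x$ is $\eta$-small at the start of every round. The first lemma passes from whole trips to their segments.

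**Lemma 4.** *If $w$ is $\eta$-small, there is $a\equiv w$ with $\|a\|_\infty\le2\eta$ and $\Pr[\max_t|A_t|>4\eta j]\le2^{-j}$ for all integers $j\ge1$. In particular, $\|w\|_*\le8\eta$.*

*Proof.* Take $a$ from Lemma 1. Call a trip *bad* if $\max_t|A_t|>\eta$, which has probability at most $h/4$. Every edge is met with probability at least $h$, so it lies on a trip that is not bad. Hence $|a_e|\le2\eta$.

Every $v\ne\rho$ is visited with probability at least $h$. If the partial sums move by more than $2\eta$ after the first visit, the trip is bad. By the Markov property, such a move from $v$ has probability at most $1/4$. Apply Proposition 1 with $\alpha=\alpha'=2\eta$. ∎

**Lemma 5.** *Suppose the batch has total length at most $K$, and some set $S$ of at most $k$ edges meets every polygon with $|z(P)|>\theta$. Then Algorithm 1 makes at most $6k\ln n$ doubling steps and runs in polynomial time. It returns a set $T$ of at most $\tau$ edges that meets every such polygon.*

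*Proof.* Form a digraph whose arcs are the light segments in both directions, with their signed $z$-delays as lengths. The test in step 2 asks for a longest closed walk with at most $6k$ arcs. Dynamic programming finds one.

A polygon of light segments carries at most a fraction $1/(2k)$ of the weight. After $i\ge1$ doubling steps, the total weight is therefore at most $n\exp(i/2k)$. Some edge of $S$ has weight at least $2^{i/k}$. Hence $i\le6k\ln n$.

In step 3, an edge drawn with probability proportional to its weight lies in each heavy segment with probability more than $1/(12k^2)$. So each greedy choice meets at least this fraction of the remaining heavy segments. There are at most $K^2$ segments, and thus $|T|\le\tau$. A polygon that misses $T$ has only light segments, so it satisfies $|z(P)|\le\theta$. ∎

The set $T$ may be disjoint from the support of $x$. The next lemma shows that $X_T$ nevertheless nearly contains $x$, with an error that does not depend on $n$.

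**Lemma 6.** *Let the batch be complete and let $x$ be $k$-sparse. Suppose $|x(P)|\le2\theta$ for every polygon $P$ that misses $T$. Then $x=x'+x''$ with $\|x'\|_1\le2k\theta$ and $x''\in X_T$.*

*Proof.* Let $S=\operatorname{supp}x$, and let $U$ be the set of the at most $2k$ ends of edges in $S\setminus T$. Say that two vertices of $U$ are *linked* if they are equal, or are joined by a chain of at most three segments that misses $S\cup T$.

Form a multigraph on $U$ from the links, each with value zero, and the edges $e\in S\setminus T$, with values $x_e$. Build a spanning forest greedily, taking links first. Choose $\psi:U\to\mathbb R$ whose differences equal the values on the forest. Because links were taken first, $\psi$ agrees on any two linked vertices.

Put $x'_e=x_e-(\nabla\psi)_e$ for $e\in S\setminus T$, and $x'_e=0$ otherwise. If $e$ is in the forest, $x'_e=0$. If not, the fundamental cycle of $e$ has at most $2k$ edges and links. It expands to a polygon that misses $T$ and has $x$-delay $x'_e$. So $|x'_e|\le2\theta$, and $\|x'\|_1\le2k\theta$.

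It remains to show that $x''=x-x'$ lies in $X_T$. A passage that misses $S$ has $x''$-delay zero. Any other passage has the form $P=P_0f_1P_1\cdots f_jP_j$, where each $f_i\in S\setminus T$ and each $P_i$ misses $S\cup T$. The inner pieces are links, so
$$x''(P)=\psi(\mathrm{head}\,f_j)-\psi(\mathrm{tail}\,f_1).$$
Let $Q$ be another passage with the same start and end.

If $Q$ meets $S$, the tails of the first $S$-edges of $P$ and $Q$ are linked through the common start. The heads of their last $S$-edges are linked through the common end. Hence $x''(P)=x''(Q)$.

If $Q$ misses $S$, then $P_0$ backward, $Q$ forward and $P_j$ backward link $\mathrm{tail}\,f_1$ to $\mathrm{head}\,f_j$. Hence $x''(P)=0=x''(Q)$. ∎

The last ingredient passes from the measured trips to a new trip. It is proved in Section VIII-B.

**Proposition 2.** *Let $\mathcal X$ be a fixed finite family of subspaces of $\mathbb R^E$, each of dimension at most $d$ modulo potentials. Let $0<\gamma<1$, and put $\mu=\ln(128nm/(h\delta))$ and $s=\lceil8\lceil g\mu\rceil^2\mu/\gamma^2\rceil$. Suppose*
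$$m\ge\frac Ch\Big((s+d)\ln\frac{2n}h+\ln\frac{|\mathcal X|}\delta\Big).$$
*Then with probability at least $1-\delta/2$, for all $X\in\mathcal X$, $w\in X$ and $u\in\mathbb R^E$, the vector $u+w$ is $(\|M(u+w)\|_\infty+\gamma\|u\|_1)$-small.*

*Proof of Theorem 3.* Imagine that all $I$ batches are drawn in advance. Given $N_e\ge1$, the count $N_e$ is geometric with mean at most $g$. So for integers $t\ge1$,
$$\Pr[\|N\|_\infty>t]\le n\exp(-t/g). \tag{5}$$
Thus all batches respect the cap $K$, except with probability $\delta/8$. By (2) and Lemma 2 with $q=h/2$, all batches are complete, except with probability $\delta/8$.

Condition on such batches. Apply Proposition 2 with $\gamma=1/(768k^2\lambda)$ to the family of all $X_T$, over all batches and all $T$ with $|T|\le\tau$. By (4), $d=O(k^4L^2)$, and $\ln|\mathcal X|=O(k^2L^2)$. Also $s=O(k^4g^2L^2\mu^3)$ and $\mu=O(L+\ln C)$, where $C$ is the constant in the theorem. The hypothesis on $m$ therefore holds when $C$ is large. So, except with probability $\delta/2$, the conclusion of the proposition holds for this family.

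We now prove by induction that $z-x$ is $\eta$-small. Initially this follows from Markov's inequality, since $\|x\|_*\le kg2^b\sigma$.

Suppose it holds at the start of a round, and take $a\equiv z-x$ from Lemma 4. This vector is determined by $M$, $x$, $y$ and the earlier batches, so it is independent of the new batch. Except with probability $R2^{-\lambda}\le\delta/(8I)$, all partial sums of $a$ in the batch are at most $4\lambda\eta$ in absolute value. Every segment then has $a$-delay at most $8\lambda\eta$ in absolute value. Hence every polygon satisfies
$$|z(P)-x(P)|\le48k\lambda\eta=\theta. \tag{6}$$

By (6), a polygon with $|z(P)|>\theta$ has $x(P)\ne0$, and so meets $\operatorname{supp}x$. Lemma 5 thus applies. By (6) again, every polygon that misses the resulting set $T$ has $|x(P)|\le2\theta$.

Lemma 6 now gives a feasible point $(x',x'')$ of the linear program, so the optimum $(u,w)$ has $\|u\|_1\le2k\theta$. The new error is
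$$(u-x')+(w-x''),\qquad\|u-x'\|_1\le4k\theta,\qquad w-x''\in X_T.$$
Its image under $M$ has sup norm at most $2\sigma$. By Proposition 2 it is $\eta'$-small, where
$$\eta'=2\sigma+4k\theta\gamma=2\sigma+\eta/4\le\eta/2.$$
This completes the induction.

The loop ends with $\eta<8\sigma$, and Lemma 4 gives both error bounds. The failure probabilities sum to at most $7\delta/8$. Each linear program has polynomial size. Its data involve only $M$, $y$, $\sigma$ and edge counts of passages, so bit lengths do not grow from round to round. ∎

## V. RESULTS ON MODEL ROAD NETWORKS

We evaluate the parameters analytically for two families. We report no simulations.

### A. Balanced Networks

A digraph is *Eulerian* if every vertex has equal in-degree and out-degree. Every network of two-way streets is Eulerian, and the two directions of a street may have different delays. Let $D$ be the out-degree of the depot. Treat each edge as a unit resistor, and let $\mathcal R$ be the largest effective resistance between the depot and a vertex.

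**Proposition 3.** *For uniform turning probabilities on an Eulerian digraph, $g\le1+2\mathcal R$ and $1/h\le D(1+2\mathcal R)$. The mean trip length is $n/D$.*

The two-way square grid and every Eulerian orientation of the square torus have $\mathcal R=O(\log n)$ [12]. On these networks, with high probability:

- $O(k\log^2n)$ trips identify all $k$-sparse delays;
- $k\operatorname{polylog}n$ trips recover them stably;
- $k^4\operatorname{polylog}n$ trips recover them in polynomial time, for polynomially bounded $b$.

The two-way grid has mixing time $\Omega(n)$, so bounds of the form given in [1]–[3] exceed the number of edges.

### B. A One-Way Grid

Take the vertices $(i,j)$ with $i\in\mathbb Z_\ell$ and $0\le j\le\ell$, where $\ell\ge3$. Join $(i,j)$ to $(i\pm1,j+1)$, merge layers $0$ and $\ell$ into the depot, and use uniform turning probabilities. Then $n=2\ell^2$, $g=1$ and $h=1/(2\ell)$. The matrix $M$ is binary, as in [1].

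**Proposition 4.** *On this network, $\Lambda_k=\Theta(k^{2/3}\sqrt n)$ for $1\le k\le\ell^{3/2}$.*

Up to logarithms, stable recovery therefore takes $k^{2/3}\sqrt n$ trips. Neither of the simple bounds $\max(k,1/h)$ and $k/h$ gives the right order.

## VI. RELATED WORK

Random-walk measurements were introduced for group testing in [2] and adapted to real-valued delays in [3], which also analyzes $\ell_1$ decoding. Both papers treat undirected graphs of large degree. The directed, low-degree problem is due to [1], whose recovery algorithm is supported by simulation. Spang and Wootters [6] observed a degree obstruction to disjunctness in undirected graphs, similar to the one in Section II. The constructions in [6], [13] and [14] choose their own routes or subgraphs. The guarantees in [15] assume an expansion property of the routing matrix.

Restricted isometry in $\ell_1$ was established for adjacency matrices of expanders by Berinde et al. [16]. Theorem 2 concerns rows with strongly dependent entries, for which the appropriate norm is $\|\cdot\|_*$.

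In reinforcement learning, the potential ambiguity appears as reward shaping [17]. Jia, Rakhlin and Xie [18] showed that a small second moment of trajectory totals controls prefixes and suffixes, with losses polynomial in the horizon. This is the closest precedent we know for Lemmas 1 and 4. Their work does not address sparse recovery.

Decoding (1) is a sparse regression problem with a singular, strongly correlated design. Kelner, Koehler, Meka and Rohatgi gave efficient algorithms for Gaussian designs of low treewidth [19] and for designs with few outlying eigenvalues [20]. Our repeated refitting with unpenalized directions is in the spirit of [20]. Chandrasekaran, Meka and Stavropoulos [21] handle general designs when the support is random. Theorem 3 allows any treewidth and any support. Its new ingredient is the subspace $X_T$, together with Lemma 6.

## VII. CONCLUSION AND FUTURE WORK

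For Markov round trips on any strongly connected digraph, the counting bound $\Lambda_k$ determines, up to logarithms, the number of trips needed for stable sparse recovery modulo potentials. Given untimed routes, polynomial-time recovery costs at most a further factor of $\tilde O(k^4g^2)$.

Two questions remain. One is whether an efficient decoder can reach $\tilde O(\Lambda_k)$ trips. The other is whether Theorems 2 and 3 extend to walks with free ends, for which we proved only identification.

## VIII. APPENDIX

### A. Proof of Proposition 1

Take $A_1$ as the first base value, so that $|A_1|\le\alpha$. Whenever the partial sum differs from the current base by more than $\alpha'$, place a mark and make that sum the new base. Each mark moves the base by at most $\alpha+\alpha'$.

By the strong Markov property, $j$ marks occur with probability at most $2^{-j}$. If fewer occur, then for all $t$,
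$$|A_t|\le\alpha+(j-1)(\alpha+\alpha')+\alpha'=j(\alpha+\alpha').\qquad∎$$

### B. Proof of Proposition 2

We use the $\epsilon$-net theorem [22]. For a set system of VC dimension $D$, an independent sample of size at least $(C/\epsilon)(D\ln(2/\epsilon)+\ln(1/\delta'))$ meets every set of probability greater than $\epsilon$, except with probability $\delta'$.

Fix $X\in\mathcal X$ and a set $S$ of at most $s$ edges. Consider the events $\{|Z(f)|>t\}$ with $f\in X+\mathbb R^S$ and $t\ge0$. Each is a union of two half-spaces in at most $s+d$ linear features of the trip. They therefore have VC dimension $O(s+d)$.

Take $\epsilon=h/16$ and a union bound over the at most $|\mathcal X|(n+1)^s$ choices of $X$ and $S$. Except with probability $\delta/4$, every such $f$ satisfies
$$\Pr\big[|Z(f)|>\|Mf\|_\infty\big]\le h/16, \tag{7}$$
where the probability is over a new trip.

Let $B=\lceil g\mu\rceil$, and call a trip *bounded* if $\|N\|_\infty\le B$. By (5), a trip is unbounded with probability at most $h\delta/(128m)$. So all measured trips are bounded, except with probability $\delta/4$. Assume this and (7).

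Let $u\ne0$; the case $u=0$ is (7). Following Maurey [23], draw $s$ independent edges with probabilities $|u_e|/\|u\|_1$. Let $\bar u$ be $\|u\|_1$ times the average of their unit vectors, each taken with the sign of $u_e$. For a fixed bounded trip, Hoeffding's inequality gives
$$\Pr_{\bar u}\big[|Z(u-\bar u)|>\gamma\|u\|_1/2\big]\le2\exp\Big(-\frac{s\gamma^2}{8B^2}\Big)\le\frac h{128m}.$$

Apply a union bound to the measured trips and Markov's inequality to a new trip. Some outcome $\bar u$ then satisfies both
$$\|M(u-\bar u)\|_\infty\le\gamma\|u\|_1/2\quad\text{and}\quad\Pr\big[|Z(u-\bar u)|>\gamma\|u\|_1/2\big]\le\frac h{32}+\frac h{32}.$$
The last term accounts for unbounded trips.

Apply (7) to $f=\bar u+w$, which has $\|Mf\|_\infty\le\|M(u+w)\|_\infty+\gamma\|u\|_1/2$. Outside an event of probability $h/8$, we get $|Z(u+w)|\le\|M(u+w)\|_\infty+\gamma\|u\|_1$. ∎

### C. Proof of Proposition 3

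The stationary measure of a vertex is proportional to its out-degree. Hence $\mathbb EN_e=1/D$ for every $e$. This gives the mean length, and also $h\ge1/(Dg)$.

Edges leaving $\rho$ are used at most once. Let $e$ leave $v\ne\rho$. Let $f(v')$ be the probability that the walk from $v'$ reaches $v$ before $\rho$, so that $f(v)=1$ and $f(\rho)=0$. Let $q$ be the probability that the walk from $v$ reaches $\rho$ before returning to $v$. Then
$$\deg^+(v)\,q=\sum_{e'}f(\mathrm{tail}\,e')\big(f(\mathrm{tail}\,e')-f(\mathrm{head}\,e')\big)=\frac12\sum_{e'}(\nabla f)_{e'}^2\ge\frac1{2\mathcal R}.$$
The first equality holds because $f$ is harmonic off $\{v,\rho\}$. The second uses the Eulerian property, and the inequality is Dirichlet's principle.

From any vertex, the walk therefore visits $v$ at most $2\mathcal R\deg^+(v)$ times on average before reaching $\rho$. So after its first use, $e$ is used at most $2\mathcal R$ more times on average. ∎

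### D. Proof of Proposition 4

*Upper bound.* Given that the trip uses some edge, it uses a specified edge $t$ layers later with probability at most $C/\sqrt t$, for $1\le t\le\ell$. It uses one edge per layer. Put $t_0=\lceil|T|^{2/3}\rceil$. A trip that meets $T$ then uses on average at most
$$1+t_0+C|T|/\sqrt{t_0}\le C|T|^{2/3}$$
edges of $T$. The unconditional mean is $|T|/(2\ell)$. Hence $|T|/h(T)\le C\ell|T|^{2/3}$.

*Lower bound.* Let $q=\lfloor k^{1/3}\rfloor$, so that $q^2\le\ell$. Let $T$ consist of the $q^3$ edges from $(i,j)$ to $(i+1,j+1)$ with $1\le i\le q$ and $0\le j<q^2$. The edges of the other type lead from every vertex to the depot, so $T$ is non-separating.

The starting column is uniform and independent of the turns. By Doob's inequality, the largest sideways displacement in $q^2$ steps has mean at most $2q$. Hence $h(T)\le5q/\ell$, and $\Lambda_k\ge\ell q^2/5$. ∎
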